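# A Merit Function Direct Search with a Regularity-Free Complexity Bound, Optimal Beyond Logarithmic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize a black-box function of $n$ variables subject to relaxable inequality constraints and to an unrelaxable set known only through membership tests. The data need only be Borel measurable. We assume known bounds on the objective over the feasible region, and a starting ball of radius $\delta$ inside the unrelaxable set on which the constraint violation has a known bound. Let $\Delta$ be the sum of the objective range and this last bound, and let $N=\Delta/(\delta\epsilon)\ge1$.

A randomized direct search is shown to stop within $O(n(n+\log(N/\beta))N^3)$ evaluations. With probability at least $1-\beta$, it returns either an exactly feasible point that is $(\delta,\epsilon)$-stationary in a Fritz John sense, or an infeasible point that is $(\delta,\epsilon)$-stationary for the violation. The bound involves no Lipschitz constant, cone aperture, or penalty parameter. For large $N$ and $n\ge C\log N$, every randomized algorithm needs order $n^2N^3$ evaluations in the worst case. This holds already for a linear objective on closed sets with nonempty, but arbitrarily narrow, hypertangent cones.

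For Lipschitz data, runs with vanishing tolerances recover the Clarke stationarity conclusions of Gratton and Vicente almost surely, the one on optimality under a constraint qualification. No assumption on restoration or on the density of refining directions is needed.

**Keywords:** Derivative-free optimization, direct search, hidden constraints, merit function, worst-case complexity, lower bounds.

## 1 Introduction

The problem studied in this paper is

$$\min f(x)\quad\text{s.t.}\quad x\in\Omega=\{x\in\Omega_{nr}:\ c_i(x)\le0,\ i\in\mathcal I\},\tag{1}$$

with $\mathcal I$ finite. The set $\Omega_{nr}\subseteq\mathbb R^n$ describes the unrelaxable constraints, which may be hidden. An *evaluation* at $x$ reveals whether $x\in\Omega_{nr}$ and, if so, the values of $f$ and the $c_i$. Evaluations that fail are counted too. With $a_+=\max(a,0)$, the violation of the relaxable constraints is

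$$g(x)=\sum_{i\in\mathcal I}c_i(x)_+ .$$

Gratton and Vicente [17] treat (1) by a direct search that combines an extreme barrier, the merit function $f+\mu g$, and a restoration phase. Their main results [17, Theorems 4.2 and 4.4] say that the limit of a refining subsequence is Clarke stationary for the violation if it is infeasible, and for (1) if it is feasible. The functions must be Lipschitz continuous near that point, and certain cones must have interior. Two further hypotheses concern the run itself: restoration is entered finitely often, and the refining directions are dense. Infinitely many restorations are covered only under additional restrictions [17, Theorem 6.1], and there is no bound on the work.

Other approaches include mesh adaptive direct search [4], the progressive barrier [5], exact penalty line searches [14], and the recent methods in [3, 6]. Discontinuous objectives are analyzed in [26]. As far as we know, the guarantees for all of these are asymptotic. The bound in [22], for unconstrained stochastic direct search, contains a factor $\epsilon^{1-n}$.

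Polynomial bounds in nonsmooth optimization are usually stated for Goldstein's notion of $(\delta,\epsilon)$-stationarity [16, 28]. For an unconstrained $L$-Lipschitz function with initial gap $\Delta$, it suffices to use $O(nL^2\Delta/(\delta\epsilon^3))$ function values [21], or $\widetilde O(nL\Delta/(\delta\epsilon^2))$ values and gradients [10]. There are extensions to Lipschitz inequalities, using subgradients and a feasible start [18], and to a known convex set [7]. Lower bounds for first-order and stochastic zeroth-order oracles appear in [20, 27], and deterministic methods need exponentially many calls [12]. The upper bounds do not apply to an extreme barrier, which has no Lipschitz constant. We know of no published polynomial bound for the problem class of [17].

We give such a bound and show that its order cannot be improved.

- From a starting ball in $\Omega_{nr}$, and with known bounds on the function values (Assumption 2.1), $O(n(n+\log(N/\beta))N^3)$ evaluations give finite-radius versions of both conclusions of [17], with probability at least $1-\beta$ (Theorems 4.2 and 4.3). Here $N=\Delta/(\delta\epsilon)$. Neither continuity nor hypertangent directions are required.
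- If $N\ge C$ and $n\ge C\log N$, order $n^2N^3$ evaluations are necessary, even on problems with the regularity assumed in [17] (Theorem 5.1). In this range, and for a fixed success probability of at least $1/2$, the worst-case complexity is therefore $\Theta(n^2N^3)$.

The lower bound concerns estimates that are uniform over the class. It does not exclude smaller estimates that depend on regularity constants. Our algorithm also differs from that of [17], about which nothing new is claimed.

Several ingredients are borrowed. The merit function is Deb's feasibility rule [11]. Averaging of discontinuous functions is studied in [13], and one-point gradient estimates in [15]. The motion of the poll center is the online-to-nonconvex conversion of Cutkosky, Mehta, and Orabona [9]. Kornowski and Shamir [21] combined that conversion with smoothing, and theirs is the work closest to our upper bound. The stopping test resembles cumulative step-size adaptation [19]. Our additional observation is that a feasible descent direction raises the probability of beating a random level at a definite rate, however irregular the barrier is.

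The lower bound draws on hidden paths [1], sequentially revealed directions [2], the quadratic dimension cost of noisy values [25], and the use of Fano's inequality in [23]. We add a chain of balls and tubes that makes these costs multiply, and a way of simulating noise by a deterministic set.

Section 2 states the algorithm, Section 3 shows that it stops, and Section 4 analyzes its output. The lower bound is proved in Section 5. Section 6 specializes the results to Lipschitz data, and Section 7 concludes. Appendix A recalls the nonsmooth calculus used.

## 2 A merit function algorithm

Fix $\delta,\epsilon>0$ and $\beta\in(0,1)$. We write $B(x,r)$ for the open Euclidean ball, and logarithms are natural.

**Assumption 2.1** *The set $\Omega_{nr}$ and the functions $f,c_i:\Omega_{nr}\to\mathbb R$ are Borel measurable. A point $x_0$ and numbers $f_{low}\le f_{up}$ and $g_{up}\ge0$ are known such that*

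$$f_{low}\le f\le f_{up}\ \text{ on }\Omega,\qquad B(x_0,\delta)\subseteq\Omega_{nr},\qquad g\le g_{up}\ \text{ on }B(x_0,\delta).$$

*With $\Delta=f_{up}-f_{low}+g_{up}$, the number $N=\Delta/(\delta\epsilon)$ is at least $1$.*

The last condition can be arranged by enlarging $f_{up}$. The start may violate the relaxable constraints, and $\Omega$ may be empty.

Stationarity will mean the absence of the following directions. Section 6 relates this notion to those of Goldstein and Clarke.

**Definition 2.1** *A unit vector $v$ is* restoring *at $\bar x$ if, whenever $t>0$, $x\in\Omega_{nr}$, and $x,x+tv\in B(\bar x,\delta)$,*

$$x+tv\in\Omega_{nr}\qquad\text{and}\qquad g(x+tv)\le(g(x)-\epsilon t)_+ .$$

*It is* improving *if, in addition, $f(x+tv)\le f(x)-\epsilon t$ for all such pairs with $x\in\Omega$.*

Since continuity plays no role, feasibility can be given absolute priority in the merit function:

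$$M(x)=\begin{cases}f(x)&\text{if }x\in\Omega,\\ f_{up}+g(x)&\text{if }x\in\Omega_{nr}\setminus\Omega,\\ +\infty&\text{otherwise.}\end{cases}\tag{2}$$

This replaces both the penalty parameter and the restoration phase. Up to and including Theorem 4.1, we use only that $M$ is Borel and

$$M\ge f_{low}\ \text{ on }\mathbb R^n,\qquad M\le f_{low}+\Delta\ \text{ on }B(x_0,\delta).\tag{3}$$

Each poll point is compared with a random level. The directions that win their comparison are added up, and the poll center drifts along their sum. A short sum ends the run.

**Algorithm 2.1 (Merit function search with random levels)**

**Initialization.** Set

$$\alpha=\frac\delta4,\qquad\omega=\frac1{100(n+2)N},\qquad\lambda=\log\frac{250N}\beta,\qquad T=\left\lceil\frac{32}{\omega^2}\Big(2+\frac\lambda n\Big)\right\rceil .$$

**For** $k=0,1,\dots,\lceil50N\rceil-1$

1. **Poll step:** Set $z_0=x_k$ and $S_0=0$. For $t=1,\dots,T$:
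   - Set $u_t=S_{t-1}/\sqrt{\|S_{t-1}\|^2+T}$ and $z_t=z_{t-1}+(\alpha/T)u_t$.
   - Draw, uniformly and independently, $\tilde z_t\in[z_{t-1},z_t]$, $d_t\in B(0,1)$, and $\ell_t\in[f_{low},f_{low}+2\Delta]$.
   - Evaluate $M$ at $y_t=\tilde z_t+\alpha d_t$. Set $\xi_t=1$ if $M(y_t)<\ell_t$, and $\xi_t=0$ otherwise.
   - Set $S_t=S_{t-1}+\xi_td_t$.
2. **Acceptance or termination:** If $\|S_T\|>3\omega T$, the iteration is successful and $x_{k+1}=z_T$. Otherwise stop, and return a point $\bar x$ among $y_1,\dots,y_T$ with least merit value.

If all iterations are successful, return $\bar x=x_0$.

The centers are never evaluated and need not belong to $\Omega_{nr}$. The number of evaluations is at most

$$\lceil50N\rceil\,T=O\big(n\,(n+\log(N/\beta))\,N^3\big),\tag{4}$$

with an absolute constant. The parameters satisfy

$$\lambda\ge1,\qquad\omega T\ge8\sqrt T,\qquad\omega T\ge\lambda,\qquad T\ge100(n+2)\lambda.\tag{5}$$

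## 3 Behavior of the success probability

Put $K=f_{low}+2\Delta$. A point $x$ wins its comparison with probability

$$q(x)=\frac{(K-M(x))_+}{2\Delta}\in[0,1].$$

Let $d$ be uniform in $B(0,1)$ and let $\kappa(d)=\frac{n+2}2(1-\|d\|^2)$, so that $\mathbb E\kappa(d)=1$. For a bounded Borel function $h$, define

$$P_h(z)=\mathbb E[\kappa(d)h(z+\alpha d)],\qquad\gamma_h(z)=\mathbb E[h(z+\alpha d)\,d].$$

The function $P_h$ is the convolution of $h$ with a compactly supported Lipschitz kernel. It is therefore continuously differentiable, and differentiating the kernel gives

$$\nabla P_h=\frac{n+2}\alpha\,\gamma_h.\tag{6}$$

Progress is measured by $P=P_q$. Within an iteration, let $\gamma_t$ be the mean of $\gamma_q$ over $[z_{t-1},z_t]$. It is also the expectation of $\xi_td_t$ given all earlier draws. By (6),

$$P(z_t)-P(z_{t-1})=\frac{n+2}T\langle\gamma_t,u_t\rangle.\tag{7}$$

For a Borel set $Z$, let $p_t(Z)$ be the probability that $y_t\in Z$ given all earlier draws. Call an iteration *typical* if:

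(a) $\sum_{i\le t}\langle\xi_id_i-\gamma_i,u_i\rangle\le\omega T$ for all $t\le T$;

(b) $\big\|\sum_{t\le T}(\xi_td_t-\gamma_t)\big\|\le\omega T$;

(c) for each of $Z=\{M<K\}$ and $Z=\{M\le f_{up}\}$, either $\sum_tp_t(Z)<\lambda$ or some $y_t$ lies in $Z$.

A run is typical if all its iterations are.

**Lemma 3.1** *The run is typical with probability at least $1-\beta$.*

**Proof.** Condition on the draws before step $t$, and let $u$ be determined by them, with $\|u\|\le1$. The variable $X=\xi_t\langle d_t,u\rangle$ satisfies $\mathbb EX^{2j}\le(2j-1)!!/n^j$. If $X'$ is an independent copy, convexity gives, for every real $\theta$,

$$\mathbb Ee^{\theta(X-\mathbb EX)}\le\mathbb E\cosh(\theta(X-X'))\le\mathbb E\cosh(2\theta X)\le e^{2\theta^2/n}.$$

By the maximal inequality for nonnegative supermartingales, some partial sum of $T$ such centered terms exceeds $a>0$ with probability at most $\exp(-na^2/(8T))$. Hence (a) fails with probability at most $e^{-\lambda}$.

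For (b), take a $1/2$-net of the unit sphere with at most $5^n$ points, and apply the same bound to each point with $a=\omega T/2$. The failure probability is at most $5^ne^{-2n-\lambda}\le e^{-\lambda}$.

For (c), the process $\mathbf 1\{y_1,\dots,y_t\notin Z\}\exp(\sum_{i\le t}p_i(Z))$ is a supermartingale, because $(1-p)e^p\le1$. Each of the two sets thus contributes at most $e^{-\lambda}$. Summing over the iterations gives $4\lceil50N\rceil e^{-\lambda}\le\beta$. $\square$

The next result plays the part of the usual statement that the step size tends to zero.

**Theorem 3.1** *Assume that (3) holds and that the run is typical. Then the algorithm stops at an unsuccessful iteration. At that iteration,*

*(i) $P\ge0.47$ on every segment $[z_{t-1},z_t]$;*

*(ii) $\|\sum_t\gamma_t\|\le4\omega T$;*

*(iii) $M(\bar x)<K$.*

**Proof.** Let $R_t=\sqrt{\|S_t\|^2+T}$. Concavity of the square root gives

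$$R_t\le R_{t-1}+\langle u_t,\xi_td_t\rangle+\frac1{2\sqrt T}.$$

Since $R_0=\sqrt T$, it follows that $\sum_{i\le t}\langle u_i,\xi_id_i\rangle\ge\|S_t\|-\frac32\sqrt T$. Together with (7), (a), and (5), this yields

$$P(z_t)-P(x_k)\ge\frac{n+2}T\big(\|S_t\|-2\omega T\big).\tag{8}$$

A successful iteration therefore increases $P$ by more than $(n+2)\omega=1/(100N)$. We have $P\le1$ everywhere, and $P(x_0)\ge1/2$ by (3). So the $\lceil50N\rceil$ iterations cannot all be successful, and $P(x_k)\ge1/2$ at the unsuccessful one.

At that iteration, (8) gives $P(z_t)\ge1/2-1/(50N)\ge0.48$. By (6), $P$ varies by at most $(n+2)/T\le0.01$ along a segment. This proves (i). Statement (ii) follows from (b) and $\|S_T\|\le3\omega T$.

Finally, $q$ vanishes outside $Z=\{M<K\}$, and $\kappa\le(n+2)/2$. Thus (i) implies $p_t(Z)\ge0.94/(n+2)$, and $\sum_tp_t(Z)\ge\lambda$ by (5). Now (c) gives (iii). $\square$

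## 4 Stationarity at termination

We first prove a statement about $M$ alone. It excludes a direction of descent even when descent is required only above a prescribed level.

**Theorem 4.1** *Assume that (3) holds and that the run is typical. Let $\ell\in\{-\infty,f_{up}\}$ satisfy $M(\bar x)>\ell$. Then there is no unit vector $v$ such that*

$$M(x+sv)\le\max\{\ell,\ M(x)-\epsilon s\}\quad\text{whenever } s>0 \text{ and } x,x+sv\in B(\bar x,\delta).\tag{9}$$

**Proof.** We work in the last iteration. Let $Z=\{M\le\ell\}$. Since $\bar x$ is a best poll point, no poll point lies in $Z$. Hence $\sum_tp_t(Z)<\lambda$, by (c) or because $Z$ is empty.

Put $\hat q=(K-\max\{M,\ell\})_+/(2\Delta)$, and let $\hat\gamma_t$ be the mean of $\gamma_{\hat q}$ over $[z_{t-1},z_t]$. From $0\le q-\hat q\le\mathbf 1_Z$ we get $\|\gamma_t-\hat\gamma_t\|\le p_t(Z)$. Theorem 3.1(ii) and (5) then give

$$\Big\|\sum_t\hat\gamma_t\Big\|\le5\omega T.\tag{10}$$

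Suppose that $v$ satisfies (9). Let $z$ lie on one of the segments, and let $x\in B(z,\alpha)$. The path of centers has length less than $\alpha$, so $\|x-\bar x\|<3\alpha$. Thus (9) applies for $0<s<\alpha$, and gives $\hat q(x+sv)\ge\hat q(x)$. If moreover $\ell<M(x)<K$, it gives

$$\hat q(x+sv)\ge\hat q(x)+\frac{\epsilon s}{2\Delta}\quad\text{for all small }s>0.$$

Fatou's lemma, applied to the nonnegative difference quotients, shows that

$$\langle\nabla P_{\hat q}(z),v\rangle\ge\frac\epsilon{2\Delta}\,\mathbb E\big[\kappa(d)\mathbf 1\{\ell<M(z+\alpha d)<K\}\big]\ge\frac\epsilon{2\Delta}\Big(P(z)-\frac{n+2}2\Pr(z+\alpha d\in Z)\Big).$$

Use (6) and $\alpha\epsilon/(2(n+2)\Delta)=12.5\,\omega$, average over each segment, and sum. Theorem 3.1(i) and (5) yield

$$\sum_t\langle\hat\gamma_t,v\rangle\ge12.5\,\omega\Big(0.47\,T-\frac{n+2}2\lambda\Big)\ge5.8\,\omega T.$$

This contradicts (10). $\square$

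### 4.1 Results on feasibility

Taking $\ell=f_{up}$ gives the counterpart of [17, Theorem 4.2].

**Theorem 4.2** *Let Assumption 2.1 hold, let $M$ be given by (2), and assume that the run is typical. Then $\bar x\in\Omega_{nr}$, and either $\bar x\in\Omega$ or there is no restoring direction at $\bar x$.*

**Proof.** Theorem 3.1(iii) gives $\bar x\in\Omega_{nr}$. If $\bar x\notin\Omega$, then $M(\bar x)>f_{up}$. For $x\in\Omega_{nr}$, a restoring direction would satisfy

$$M(x+sv)\le f_{up}+(g(x)-\epsilon s)_+=\max\{f_{up},\,M(x)-\epsilon s\}.$$

For $x\notin\Omega_{nr}$, inequality (9) is trivial. This contradicts Theorem 4.1. $\square$

In particular, if every point of $\Omega_{nr}\setminus\Omega$ has a restoring direction, a typical run returns an exactly feasible point.

### 4.2 Results on optimality

Taking $\ell=-\infty$ gives the counterpart of [17, Theorem 4.4]. We state it together with the conclusions already obtained.

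**Theorem 4.3** *Let Assumption 2.1 hold. Algorithm 2.1, applied to (2), uses $O(n(n+\log(N/\beta))N^3)$ evaluations. With probability at least $1-\beta$, it returns a point $\bar x\in\Omega_{nr}$ such that either*

*(i) $\bar x\in\Omega$ and there is no improving direction at $\bar x$, or*

*(ii) $\bar x\notin\Omega$ and there is no restoring direction at $\bar x$.*

**Proof.** By (4), Lemma 3.1, and Theorems 4.1 and 4.2, it suffices to show that an improving direction $v$ satisfies (9) with $\ell=-\infty$. This is immediate for $x\in\Omega$ and for $x\notin\Omega_{nr}$.

In the remaining case, put $s_0=g(x)/\epsilon$. If $s\le s_0$, then

$$M(x+sv)\le f_{up}+g(x)-\epsilon s=M(x)-\epsilon s.$$

If $s>s_0$, both $x+s_0v$ and $x+sv$ lie in $\Omega$, and

$$M(x+sv)\le f(x+s_0v)-\epsilon(s-s_0)\le f_{up}-\epsilon(s-s_0)=M(x)-\epsilon s.\qquad\square$$

## 5 A matching lower bound

In the hard problems, an algorithm must pass through $J$ balls, with $J$ proportional to $N$. Each ball has an exit that is exponentially unlikely to be guessed. The only clue to the exit is a linear signal buried in noise of size $J$, and reading that signal takes order $n^2J^2$ evaluations. We first construct the balls, then analyze a noisy model, and finally replace the noise by a deterministic set.

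### 5.1 A chain of balls and tubes

Let $m,J\ge1$ and $\sigma_0,\dots,\sigma_J\in\{\pm m^{-1/2}\}^m$. In $\mathbb R^{m+1}$, define

$$e_j=(1,\sigma_j)/\sqrt2,\qquad b_0=0,\qquad b_{j+1}=b_j+24e_j,\qquad a_j=b_j+4e_j.$$

Let $A_j$ be the closed ball of radius $8$ around $b_j$. Let $V_j$ be the set of points at distance at most $1$ from the segment $[a_j,b_{j+1}]$. Arrange these convex sets in a chain $E_0,\dots,E_{2J}$ with marked points $o_k$:

$$E_{2j}=A_j,\quad o_{2j}=a_j,\qquad E_{2j+1}=V_j,\quad o_{2j+1}=b_{j+1}.$$

The closed unit ball around $o_k$ lies in $E_k$ and, if $k<2J$, also in $E_{k+1}$.

With $h=12\sqrt2$, the first coordinate ranges over $jh+[-8,8]$ on $A_j$ and over $jh+[2\sqrt2-1,h+1]$ on $V_j$. Nonconsecutive sets of the chain are therefore more than $0.8$ apart.

Define

$$\phi_k(y)=\|y-o_k\|^2-500k,\qquad\phi(y)=\min\{\phi_k(y):y\in E_k\},$$

with $\phi=+\infty$ outside the chain. Then $\phi$ is lower semicontinuous, and $-1000J\le\phi\le144$ on the chain. Since $\|y-o_k\|\le21$ on $E_k$, the minimum is attained at the largest admissible $k$.

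**Lemma 5.1** *Let $\delta=1/256$ and $\phi(y)<\infty$. Then either $B(y,\delta)\subseteq A_J$, or there is a unit vector $w$ such that, for all $w'$ in a neighborhood of $w$,*

$$\phi(y'+tw')\le\phi(y')-t\quad\text{whenever }t>0\text{ and }y',y'+tw'\in B(y,\delta).$$

**Proof.** Let $k$ be the largest index for which $E_k$ meets $B=B(y,\delta)$. Only $E_{k-1}$ and $E_k$ can meet $B$.

Suppose first that $B\subseteq E_k$, so that $\phi=\phi_k$ on $B$. If $k=2J$, the first alternative holds. Otherwise $y\notin E_{k+1}$, and so $\|y-o_k\|\ge1$. The unit vector $w$ pointing from $y$ to $o_k$ satisfies $\langle\nabla\phi_k,w\rangle\le-2+2\delta$ on $B$, which suffices.

Otherwise $B$ contains a boundary point $\hat y$ of $E_k$. Let $w$ be the inner unit normal there. Let $\psi_i$ be the squared distance to the center or the defining segment of $E_i$, so that $E_i$ is a sublevel set of $\psi_i$. All the $\phi_i$ and $\psi_i$ are convex, with $2$-Lipschitz gradients. In what follows, statements about the index $k-1$ are omitted if $k=0$.

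The unit balls around $o_{k-1}$ and $o_k$ lie in $E_k$, and $w$ is normal to $E_k$. Hence

$$\langle\nabla\phi_{k-1}(\hat y),w\rangle\le-2,\qquad\langle\nabla\phi_k(\hat y),w\rangle\le-2,\qquad\langle\nabla\psi_k(\hat y),w\rangle\le-2.$$

We claim that either $B(\hat y,1/2)\subseteq E_{k-1}$ or $\langle\nabla\psi_{k-1}(\hat y),w\rangle\le-1/32$.

- Let $E_k=A_{j+1}$, so that $w=(b_{j+1}-\hat y)/8$. If $\psi_{k-1}(\hat y)\le1/4$, the inclusion holds. If not, convexity and $\psi_{k-1}(b_{j+1})=0$ give $8\langle\nabla\psi_{k-1}(\hat y),w\rangle\le-1/4$.
- Let $E_k=V_j$. The projection of $\hat y$ onto the segment is $\hat y+w=b_j+\tau e_j$, with $\tau\ge4$. If $\tau=4$, then $\|\hat y-b_j\|\le5$ and the inclusion holds. If $\tau>4$, then $\langle w,e_j\rangle\le0$, so $\langle\nabla\psi_{k-1}(\hat y),w\rangle=2\langle\tau e_j-w,w\rangle\le-2$.

This proves the claim. On $B$, each of these inner products differs from its value at $\hat y$ by at most $4\delta=1/64$. So, for $i\in\{k-1,k\}$ and $w'$ near $w$, motion along $w'$ within $B$ does not leave $E_i$ and decreases $\phi_i$ at rate at least $1$. Apply this to the index that attains $\phi(y')$. $\square$

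### 5.2 Following the chain under noise

Now let the $\sigma_j$ be independent and uniform. In the *noisy model*, a query $(y,s)\in\mathbb R^{m+1}\times\mathbb R$ is answered by the bit $\mathbf 1\{\phi(y)+U\le s\}$. The variable $U$ is drawn afresh for each query, with

$$\Pr(U\le u)=\sin^2\frac{\pi u}{2J},\qquad0\le u\le J.\tag{11}$$

**Lemma 5.2** *Let $L=\lfloor10^{-7}m^2J^2\rfloor$. Assume that $m\ge40$, $L\ge1$, and $LJ^2\le e^{m/12}$. In the noisy model, an algorithm making at most $LJ/2$ queries asks about a point with $y\in A_J$ with probability at most $1/3$.*

**Proof.** We may condition on the random seed of the algorithm.

*Exits are hard to guess.* Put $D_j=V_j\cup A_{j+1}$ for $j<J$. Fix $b_j$ and a point $y$, and let $y^\flat$ consist of the last $m$ coordinates of $y-b_j$. If $y\in D_j$, then $\|y^\flat-\tau\sigma_j\|\le\tau/2$ for some $\tau>0$. So $y^\flat$ is nonzero and makes an angle of at most $\pi/6$ with $\sigma_j$. Hoeffding's inequality gives

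$$\Pr{}_{\sigma_j}(y\in D_j)\le e^{-3m/8}\le e^{-m/3}.\tag{12}$$

*Division into stages.* Let $\phi^{(j)}$ be defined like $\phi$, using only $E_0,\dots,E_{2j}$. Both $\phi^{(j)}$ and $D_j$ depend only on $\sigma_0,\dots,\sigma_j$. Consider a modified oracle with a counter $j$, initially $0$. On a query with $y\in D_j$, it first increases the counter by one, which ends stage $j$. It then answers using $\phi^{(j)}$ for the current value of the counter. The game ends when the counter reaches $J$.

With the same noise variables, the two oracles agree until a query lies in some $D_i$ whose index exceeds the counter just before that query. As long as the counter is below $i$, the modified game does not involve $\sigma_i$. By (12), such a skip occurs with probability at most

$$(LJ/2)\,J\,e^{-m/3}\le1/12.$$

Without a skip, a query in $A_J$ requires all $J$ stages to be completed.

*Information gained in one stage.* Condition on $\sigma_0,\dots,\sigma_{j-1}$ and on the history up to the moment the counter becomes $j$. Then $\sigma=\sigma_j$ is still uniform. Continue the algorithm with all answers taken from $\phi^{(j)}$, ignoring visits to $D_j$ and adding dummy queries if it stops. Let $Y=(Y_1,\dots,Y_L)$ be the next $L$ answers, beginning with the pending one if $j>0$. They determine the next $L$ new queries.

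We use the following bound on mutual information. Suppose that a binary variable with probabilities $p$ and $1-p$ selects one of two Bernoulli laws $\mu_0,\mu_1$, with means $\sin^2\theta_0$ and $\sin^2\theta_1$, where $\theta_0,\theta_1\in[0,\pi/2]$. Bounding relative entropy by $\chi^2$ shows that the information in one sample is at most

$$\sum_{b=0}^1\frac{p(1-p)(\mu_0(b)-\mu_1(b))^2}{p\mu_0(b)+(1-p)\mu_1(b)}\le4\sum_{b=0}^1\Big(\sqrt{\mu_0(b)}-\sqrt{\mu_1(b)}\Big)^2\le4(\theta_0-\theta_1)^2.\tag{13}$$

Terms with zero denominator are omitted. The first inequality holds because the denominator is at least $p(1-p)\max\{\mu_0(b),\mu_1(b)\}$.

For our answers, $\theta=\frac\pi{2J}\min\{J,(s-\phi^{(j)}(y))_+\}$. The value $\phi^{(j)}(y)$ depends on $\sigma$ only if $y\in A_j$, and then only through the term $-8\langle y-b_j,e_j\rangle$. Flipping the coordinate $\sigma^i$ changes it by $8\sqrt{2/m}\,|y^\flat_i|$, and $\|y^\flat\|\le8$. Independence of the coordinates of $\sigma$, the chain rule, and (13) give

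$$I(\sigma;Y)\le\sum_{i=1}^mI(\sigma^i;Y\mid\sigma^{-i})=\sum_{t=1}^L\sum_{i=1}^mI(\sigma^i;Y_t\mid\sigma^{-i},Y_{<t})\le L\,\frac{\pi^2}{J^2}\,\frac{128\cdot64}m\le\frac m{100}.$$

*Most stages are long.* Call the stage short if it ends within $L$ new queries. In that case, one of the $L$ queries determined by $Y$ lies in $D_j$. If $\sigma$ and $Y$ were independent, (12) would bound the probability of this event by $Le^{-m/3}\le e^{-m/4}$.

Fano's inequality states that an event of probability at most $p_0$ under the product of the marginals has joint probability at most $(I(\sigma;Y)+\log2)/\log(1/p_0)$. The stage is thus short with probability at most

$$\frac{m/100+\log2}{m/4}\le\frac18.$$

Completing $J$ stages in $LJ/2$ queries requires at least $J/2$ short stages. By Markov's inequality, this has probability at most $1/4$. Adding the probability of a skip gives $1/3$. $\square$

### 5.3 Replacing the noise by a set

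An algorithm with budget $Q$ makes at most $Q$ evaluations. It chooses them, and its output, as measurable functions of a random seed and the earlier answers.

**Theorem 5.1** *There are absolute constants $c,C>0$ with the following property. Let $\delta,\epsilon,\Delta>0$ satisfy $N=\Delta/(\delta\epsilon)\ge C$, and let $n\ge C\log N$. For every randomized algorithm with budget $Q\le cn^2N^3$, there is a problem (1) such that:*

*(i) $f$ is linear, $\mathcal I=\emptyset$, and Assumption 2.1 holds with the given $\Delta$;*

*(ii) $\Omega_{nr}$ is closed and has a nonempty hypertangent cone at each of its points;*

*(iii) with probability greater than $1/2$, the output lies outside $\Omega_{nr}$ or has an improving direction.*

**Proof.** By scaling $x$ and $f$, we may take $\delta=1/256$ and $\epsilon=1$. Put $m=n-3$ and $J=\lfloor\Delta/2400\rfloor$. For large $C$ and small $c$, the hypotheses of Lemma 5.2 hold and $Q+1\le LJ/2$.

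Write $x=(r,y,s)\in\mathbb R\times\mathbb R^{m+1}\times\mathbb R$. Given a vector $\zeta\in\mathbb R^{m+2}$ with $\|\zeta\|\le1$ and a Lipschitz function $W:\mathbb R\to[0,J]$, define

$$\chi(x)=r+\langle\zeta,(y,s)\rangle,\qquad f(x)=2s,$$

$$\Omega_{nr}=\{x:\ \phi(y)+W(\chi(x))\le s\le J+146\}.$$

This set is closed and contains the unit ball around $x_0=(0,0,J+145)$. On it, $-2000J\le f\le2J+292$. So (i) holds with $f_{low}=-2000J$, $f_{up}=f_{low}+\Delta$, and $g_{up}=0$. None of these input data depends on $W$, $\zeta$, or the $\sigma_j$.

For (ii), use the linear coordinates $(\chi,y,s)$. Where Lemma 5.1 provides a vector $w$, the vector $(0,w,-1/2)$ is hypertangent, because $W$ is Lipschitz. Elsewhere $\phi$ is smooth near $y$, and $\phi+W\le J+144$. There, $(0,0,1)$ is hypertangent if $s<J+146$, and $(0,0,-1)$ is hypertangent if $s=J+146$.

Next let $x\in\Omega_{nr}$ have $y\notin A_J$, and take $w$ from Lemma 5.1. The vector

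$$v=\big(-\langle\zeta,(w,-1)\rangle,\ w,\ -1\big)$$

satisfies $\chi(v)=0$ and $\|v\|\le2$. By Lemma 5.1, motion along $v$ within $B(x,\delta)$ stays in $\Omega_{nr}$. It decreases $f$ at rate $2/\|v\|\ge1$ per unit length, so $v/\|v\|$ is improving. A correct output must therefore have $y\in A_J$.

It remains to choose $W$ and $\zeta$. Append the output as a last query and suppress repeated queries. Since $f$ is known, each answer is one bit. For each seed, the set of all points that the algorithm could query is thus finite.

Draw $\zeta$ uniformly from the unit ball. Almost surely, $\chi$ is injective on this finite set. For $\tau\in(0,1)$, divide $\mathbb R$ into cells of length $\tau$ with a uniformly random offset. Let $W$ be constant on the first fraction $1-\tau$ of each cell, with independent values of law (11), and interpolate linearly in between.

Consider the event that $\chi$ maps the finite set into the constant parts of distinct cells. It depends only on the seed, $\zeta$, and the offset. By dominated convergence, its probability tends to $1$ as $\tau\downarrow0$. Fix $\tau$ so that this probability is at least $11/12$.

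On this event, each query meets a fresh value of $W$, independent of the $\sigma_j$. The run therefore has the law of a run in the noisy model, with the known condition $s\le J+146$ checked by the algorithm itself. By Lemma 5.2, the probability of a correct output, averaged over our random problem, is at most $1/3+1/12<1/2$. Some realization of the problem thus satisfies (iii). $\square$

For $\beta=1/2$ and $n\ge C\log N$, the count (4) is $O(n^2N^3)$. Theorems 4.3 and 5.1 then agree up to an absolute constant.

## 6 Particularization to Lipschitz settings

For Lipschitz data, the output satisfies a multiplier rule. With $\mathcal I=\emptyset$, this is the constrained Goldstein condition of [12]. With $\Omega_{nr}=\mathbb R^n$, it is a Goldstein Fritz John condition of the kind introduced in [18].

**Corollary 6.1** *Let Assumption 2.1 hold, with $\Omega_{nr}$ closed and with $f$ and the $c_i$ locally Lipschitz on $\mathbb R^n$. Put $X=B(\bar x,\delta)\cap\Omega_{nr}$. Let $\mathcal G$ be the convex hull of the Clarke subgradients, at points of $X$, of $f$ and of every $c_i$ that is positive somewhere in $X$. Let $\mathcal N$ be the convex cone generated by the limiting normals to $\Omega_{nr}$ at points of $X$. Then, with probability at least $1-\beta$,*

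$$\operatorname{dist}(0,\mathcal G+\mathcal N)<\epsilon,$$

*and, if $\bar x\notin\Omega$, the same holds with the subgradients of $f$ left out.*

**Proof.** If the distance is at least $\epsilon$, separation gives a unit vector $v$ with $\langle\cdot,v\rangle\le-\epsilon$ on $\mathcal G$ and $\langle\cdot,v\rangle\le0$ on $\mathcal N$. By Bony's theorem [24], a locally Lipschitz vector field whose inner product with every proximal normal of a relatively closed set is nonpositive leaves that set invariant. So motion along $v$ within the ball stays in $\Omega_{nr}$. Lebourg's mean value theorem [8] then shows that $v$ is improving, or restoring if $f$ was left out. Now apply Theorem 4.3. $\square$

Finally, we let the tolerances vanish. The cones $T^H$ and $T^{Cl}$ and the derivatives below are those used in [17]; see Appendix A.

**Theorem 6.1** *Assume that the data are Borel, that $f$ is bounded on $\Omega$, that $x_0$ is interior to $\Omega_{nr}$, and that $g$ is bounded near $x_0$. For $j\ge2$, let $\bar x_j$ be the output of Algorithm 2.1 started from $x_0$ with*

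$$\delta=\epsilon=1/j,\qquad\beta=1/j^2,\qquad-f_{low}=f_{up}=g_{up}=j.$$

*Almost surely, the following holds at every limit point $x_*\in\Omega_{nr}$ of $\{\bar x_j\}$ near which $f$ and the $c_i$ are Lipschitz and at which $T^H(x_*)\ne\emptyset$.*

*(i) If $g(x_*)>0$, then $g^\circ(x_*;v)\ge0$ for all $v\in T^{Cl}(x_*)$.*

*(ii) If $g(x_*)=0$, then no $v\in T^H(x_*)$ satisfies $f^\circ(x_*;v)<0$ together with $c_i^\circ(x_*;v)<0$ for all active $i$.*

*(iii) Suppose that $g(x_*)=0$ and that some $e\in T^H(x_*)$ satisfies $c_i^\circ(x_*;e)<0$ for all active $i$. Then every subsequence converging to $x_*$ is eventually in $\Omega$, and*

$$f^\circ(x_*;v)\ge0\quad\text{for all }v\in T^{Cl}(x_*)\text{ with }g^\circ(x_*;v)\le0.\tag{14}$$

**Proof.** Assumption 2.1 holds for large $j$. By the Borel–Cantelli lemma, almost surely the conclusion of Theorem 4.3 holds for all large $j$. Fix such a realization and a subsequence converging to $x_*$. Along it, the balls $B(\bar x_j,1/j)$ shrink to $x_*$ and the required rate of decrease tends to zero. All inequalities below are meant for $x\in\Omega_{nr}$ near $x_*$ and small $t>0$.

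(i) Eventually $\bar x_j\notin\Omega$. A vector $v\in T^H(x_*)$ with $g^\circ(x_*;v)<0$ would, after normalization, be restoring at $\bar x_j$ for large $j$. This is excluded, and continuity extends the inequality to $T^{Cl}(x_*)$.

(ii) Let $e\in T^H(x_*)$ satisfy $c_i^\circ(x_*;e)<0$ for all active $i$. The inactive constraints remain negative near $x_*$, so there is an $\eta>0$ with

$$g(x+te)\le(g(x)-\eta t)_+.\tag{15}$$

If also $f^\circ(x_*;e)<0$, then $e/\|e\|$ is eventually improving, which is excluded.

(iii) We may take $e\ne0$. By (15), $e/\|e\|$ is eventually restoring, so $\bar x_j\in\Omega$.

Suppose that $v$ violates (14), say $f^\circ(x_*;v)<-2a$ with $a>0$. Let $L_f$ be a local Lipschitz constant of $f$, and choose $\rho>0$ with $\rho L_f\|e\|\le a$. Then choose $v'\in T^H(x_*)$ so close to $v$ that $f^\circ(x_*;v')<-2a$ and $g^\circ(x_*;v')<\eta\rho/2$. Put $w=v'+\rho e$. Moving first by $tv'$ and then by $t\rho e$, we find that $x+tw\in\Omega_{nr}$ and

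$$g(x+tw)\le(g(x)-\eta\rho t/2)_+,\qquad f(x+tw)\le f(x)-at.$$

Thus $w\ne0$, and $w/\|w\|$ is eventually improving, a contradiction. $\square$

The qualification in (iii) differs from the interior condition of [17, Theorem 4.4], which is accompanied there by finiteness of restoration. It can be dispensed with if one gives up conclusion (i). Suppose that $f$ is bounded below on $\Omega_{nr}$ and bounded near $x_0$, and let $M$ be the extreme barrier of $f+\mu g$ for a fixed $\mu>0$. Then (3) holds for large $j$. Theorem 4.1 and the argument used for (i) give

$$f^\circ(x_*;v)+\mu\,g^\circ(x_*;v)\ge0\qquad\text{for all }v\in T^{Cl}(x_*).$$

This implies (14) without any qualification on the relaxable constraints.

## 7 Concluding remarks

Under Assumption 2.1, the two conclusions of the merit function approach can be reached, in finite-radius form, with a number of evaluations that is polynomial in $n$ and $\Delta/(\delta\epsilon)$. Regularity of the data is needed only to interpret them in terms of derivatives. For $N\ge C$ and $n\ge C\log N$, the order $n^2N^3$ is optimal.

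Some interior information at the start is indispensable. If $\Omega_{nr}$ is a segment leaving $x_0$ in a uniformly random direction and $n\ge2$, almost surely no second point of it is ever found.

Two questions are not settled here. One is the optimal exponent of $N$ in a fixed dimension. The other is the size of the regularity constants at which the lower bound sets in, since the cones in Theorem 5.1 may be extremely narrow and depend on the algorithm. The constants in Algorithm 2.1 were chosen to keep the proofs short, and no numerical performance is claimed.

## A Cones and derivatives

A vector $v$ is *hypertangent* to $\Omega_{nr}$ at $x_*\in\Omega_{nr}$ if, for some $r>0$, one has $x+tw\in\Omega_{nr}$ for all $x\in\Omega_{nr}\cap B(x_*,r)$, $w\in B(v,r)$, and $0<t<r$. These vectors form an open cone $T^H(x_*)$. When it is nonempty, its closure is the Clarke tangent cone $T^{Cl}(x_*)$ [8].

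For $h$ Lipschitz near $x_*$ and $v\in T^H(x_*)$, the Clarke–Jahn derivative is

$$h^\circ(x_*;v)=\limsup_{x\to x_*,\ x\in\Omega_{nr},\ t\downarrow0}\frac{h(x+tv)-h(x)}t.$$

It is Lipschitz in $v$ and is extended to $T^{Cl}(x_*)$ by continuity [4].
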